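# A Sharp Threshold for Learning-Reasoning Conformal Prediction via Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-reasoning conformal prediction (COLEP) corrects class probabilities with weighted implication rules and evaluates the correction with probabilistic circuits (PCs). We determine how far the efficiency of this step can be pushed. Suppose that each variable occurs in at most $\Delta$ rules, and let $w_c(\Delta)=2\ln\frac{\Delta}{\Delta-2}$. For rule weights up to $w_c$, constant-size PCs approximate each corrected probability on all inputs. For every rational weight above $w_c$, we construct knowledge bases on $n$ variables where exact reasoning always outputs the correct singleton. On the same data, every mixture of PCs of size $2^{n^{c}}$ gives prediction sets that are asymptotically no better than ignoring the input, even when its scores are read to $n^c$ bits. Without a degree bound, we obtain the optimal size bound $2^{\Omega(n)}$ at every positive weight and every fixed precision. The lower bounds are unconditional and allow arbitrary decomposable circuits. They follow from a zero-free disk that small PCs must have along a random line of inputs.

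## 1 Introduction

Logical knowledge can make the predictions of neural networks more robust (Yang et al., 2022). Kang et al. (2024) bring this idea to conformal prediction. Their framework COLEP passes estimated class and concept probabilities through weighted implication rules and builds prediction sets from the corrected marginals. It uses PCs to avoid both the exponential cost of Markov logic inference and the error of variational inference.

PC inference is linear in the size of the circuit, but the circuit described by Kang et al. has one product node per assignment. There is apparently much room to improve on this. A conformal predictor needs only the class marginals, it tolerates approximation, and it may average many separately normalized circuits. This raises a question: *for which knowledge bases can small PCs retain the benefit of reasoning?*

We show that the worst-case answer changes at the weight $w_c(\Delta)$. At or below it, a constant number of nodes per class suffices (Thm. 1). Above it, circuits of size $2^{n^c}$ can lose the entire benefit (Thm. 2). For the weight $1.5$ used in COLEP's experiments, the transition lies between three and four rules per variable. Without a degree bound, enumeration is optimal up to the constant in the exponent (Thm. 3).

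**Related work.** Exponential lower bounds are known for decomposable circuits representing distributions or Boolean functions (Raz & Yehudayoff, 2011; Martens & Medabalimi, 2014; Bova et al., 2016). Approximate versions are known for deterministic circuits (de Colnet & Mengel, 2020; Leland & Choi, 2025). Le (2026) proves a total-variation lower bound for general decomposable PCs on a grid model. These results ask one circuit to reproduce a whole distribution or function. They do not cover a sum of ratios of circuits that only has to carry some information about a label. To our knowledge, ours are the first lower bounds for that task.

The value $w_c$ is the tree uniqueness threshold of an associated Ising model. Uniqueness thresholds govern approximate counting under complexity assumptions (Weitz, 2006; Sly, 2010; Cai et al., 2016). Thm. 1 is a standard application of Weitz's method, and our degree reduction uses Sly's gadget in the form given by Cai et al. Passing from zero-freeness to a short Taylor expansion is the idea behind Barvinok's (2016) algorithms, and counting sign changes goes back to Minsky & Papert (1969). Our contributions are the zero-free disk for arbitrary small PCs and the knowledge bases that exploit it.

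## 2 Preliminaries

**Knowledge bases.** Let $V$ be a set of $n$ Boolean variables containing the class variables $[N_c]$. A *knowledge base* is a set of positively weighted rules $u\Rightarrow v$ in which no variable occurs both as a condition and as a consequence. This is the homogeneous form of Kang et al. Its *degree* is the largest number of rules containing one variable. For $\mu\in\{0,1\}^V$, let $F(\mu)$ be the exponential of the total weight of the satisfied rules.

The learning component supplies *evidence* $p\in[0,1]^V$. For a function $A$ of $\mu$, write $A[p]=\mathbb E\,A(\mu)$, where the $\mu_v\sim\mathrm{Ber}(p_v)$ are independent. *Exact reasoning* returns
$$\pi_j(p)=(\mu_jF)[p]\,/\,F[p].$$

**Reasoners.** A *PC* is a directed acyclic circuit of fan-in at most two. Its leaves are nonnegative functions of at most one variable. Its other nodes are nonnegative weighted sums, or products of children with disjoint scopes. Its size is its number of nodes. Larger fan-in can be removed at a cost linear in the number of edges. A *reasoner* is a family
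$$f_j(p)=\sum_r\beta_{jr}\frac{A_{jr}[p]}{B_{jr}[p]},\qquad j\in[N_c],$$
where $\beta_{jr}\ge0$ and $A_{jr},B_{jr}$ are arbitrary PCs. A ratio with zero denominator is read as $0$. The size of a reasoner is the total size of its PCs. COLEP's mixtures are a special case.

**Prediction sets.** Let $(p,Y)\sim\mathcal D$. For thresholds $\tau_j\ge0$ and a relative margin $\gamma\ge 0$, define
$$\mathrm{Size}(f,\tau)=\mathbb E\,\big|\{j:f_j(p)\ge\tau_j\}\big|,\qquad \mathrm{Cov}_\gamma(f,\tau)=\mathbb P\big[f_Y(p)\ge(1+\gamma)\tau_Y\big].$$

**Definition 1** (Hard Distribution). $\mathcal D$ is *$(s,\gamma,\eta)$-hard* if all reasoners of size at most $s$ and all thresholds satisfy
$$\mathrm{Size}(f,\tau)\ge N_c\big(\mathrm{Cov}_\gamma(f,\tau)-\eta\big).$$

A predictor that ignores its input and randomly returns $[N_c]$ or $\emptyset$ has expected size $N_c$ times its coverage. Hardness says that small reasoners do essentially no better.

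**Ising form.** Put $\sigma_v=2\mu_v-1$. A rule $u\Rightarrow v$ of weight $w$ contributes a factor proportional to $\exp\{J(\sigma_u\sigma_v-\sigma_u+\sigma_v)\}$, where $J=w/4$. Hence $\pi_j=(1+\mathbb E\sigma_j)/2$ under the law
$$\mathbb P(\sigma)\propto\exp\Big\{\sum_{uv}J_{uv}\sigma_u\sigma_v+\sum_vh_v\sigma_v\Big\},\qquad h_v=\tfrac12\operatorname{logit}p_v\mp\sum_uJ_{uv}.\tag{1}$$
The minus sign applies to conditions. Conversely, every bipartite Ising model with positive couplings arises in this way. Evidence $p_v\in\{0,1\}$ pins the spin $\sigma_v$.

Summing out a leaf with field $h$ and coupling $J$ adds the *message* $\psi_J(h)$ to the field of its neighbor, where
$$\psi_J(h)=\operatorname{artanh}(\tanh J\tanh h),\qquad \psi_J'(h)=\frac{\sinh2J}{\cosh2h+\cosh2J}.\tag{2}$$
Thus $\psi_J$ is odd, $\psi_J(\infty)=J$, $\psi'_J(0)=\tanh J$, and $\psi_J'$ strictly decreases in $|h|$.

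## 3 Limits of the Reasoning Component

All proofs are in Appendices B and C.

### 3.1 Knowledge Bases of Bounded Degree

**Theorem 1** (Constant Size up to the Threshold). *For $\Delta\ge3$ and $\varepsilon>0$ there is $s_0=s_0(\Delta,\varepsilon)$ with the following property. Every knowledge base with degree at most $\Delta$ and weights at most $w_c(\Delta)$ has a reasoner of size at most $N_cs_0$ such that*
$$e^{-\varepsilon}\pi_j(p)\le f_j(p)\le e^{\varepsilon}\pi_j(p)\qquad\text{for all } j\in[N_c],\ p\in[0,1]^V.$$

*Remarks.* The approximation is uniform in $p$. It therefore also preserves the worst-case values of $\pi_j$ over any certified set of evidence vectors.

**Theorem 2** (Trivial Prediction Sets above the Threshold). *Fix $\Delta\ge3$, $N_c\ge2$ and a rational $w>w_c(\Delta)$. There are $c,\zeta>0$ such that, for all large $n$, some knowledge base on $n$ variables with degree at most $\Delta$ and all weights $w$, and some distribution $\mathcal D$, satisfy:*

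1. *On the support of $\mathcal D$, $\pi_Y(p)\ge\frac12+\zeta$ and $\pi_j(p)\le\frac12-\zeta$ for every $j\ne Y$.*
2. *$\mathcal D$ is $(2^{n^c},\,2^{-n^c},\,n^{-c})$-hard.*

*Remarks.* With thresholds $1/2$, exact reasoning has coverage one and set size one. In particular, no reasoner of size $2^{n^c}$ approximates all the $\pi_j$ within $\zeta/2$, so the threshold in Thm. 1 cannot be raised. Numerically, $w_c(4)\approx1.39<1.5<2.20\approx w_c(3)$.

### 3.2 Knowledge Bases of Unbounded Degree

**Theorem 3** (Optimality of Enumeration). *Fix $w>0$, $N_c\ge2$ and $\eta\in(0,\frac12)$. There is $c>0$ such that, for all large $n$, some knowledge base with $n$ variables and at most $3n$ rules of weight $w$, and some distribution $\mathcal D$, satisfy:*

1. *On the support of $\mathcal D$, $\pi_Y(p)\ge1-\eta$ and $\pi_j(p)\le\eta$ for every $j\ne Y$.*
2. *$\mathcal D$ is $(2^{cn},\eta,\eta)$-hard.*

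*Remarks.* Enumeration is exact with $O(n2^n)$ nodes per class. The obstruction in Thm. 3 is specific to circuits. On the support of $\mathcal D$, the unpinned variables form a forest, so message passing computes every $\pi_j$ in $O(n)$ operations.

### 3.3 Conformal Prediction with Small Circuits

COLEP's robust calibration uses the randomized score $1-(1-u)f_j(p)$ (Kang et al., 2024, Thm. 2 and its proof). For this score, no margin condition is needed.

**Corollary 1** (Set Size under Any Calibration). *Let $\mathcal D$ be $(s,\gamma,\eta)$-hard, let $f$ have size at most $s$, and let*
$$\hat C=\{j:1-(1-u)f_j(p)\le\hat q_j\},$$
*where $u\sim\mathrm{Unif}[0,1]$, the test point $(p,Y)$ and the vector $\hat q$ are independent. If $\mathbb P[Y\in\hat C]\ge1-\alpha$, then $\mathbb E|\hat C|\ge N_c(1-\alpha-\gamma-\eta)$.*

*Remarks.* An adversary may leave the input unchanged, so robust coverage implies the hypothesis. Tighter certificates and larger calibration sets therefore cannot avoid the bound.

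## 4 Theoretical Analysis of Probabilistic Circuits

We move the evidence along a random line. The output of a small reasoner is close to a low-degree polynomial on this line, while exact reasoning cycles through the labels many times.

### 4.1 A Zero-Free Disk for Small Circuits

The first lemma iterates the usual two-factor decomposition (Raz & Yehudayoff, 2011; Martens & Medabalimi, 2014).

**Lemma 1** (Decomposition). *Let $U\subseteq V$ and $1\le k\le|U|$. A PC of size $s$ is a sum of at most $(s+1)^k$ terms. Each term is a product of at most $k$ nonnegative functions on disjoint blocks of variables, and each block contains at most $2|U|/k$ variables of $U$.*

Fix integers $k\ge6$, $m\ge k^4$ and $Q,\ell\ge1$, and a number $\rho\in(0,1]$ with $\Lambda:=\ell\rho^2\ge1$. Let $H$ be a $D$-regular graph on $[m]$ whose second largest adjacency eigenvalue is at most $D/k$. Draw $y\in\{\pm1\}^m$ uniformly, and define evidence $p(t)$ as follows.

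- **Selectors.** Each pair $(i,a)\in[m]\times\{\pm1\}$ has $\ell$ variables $v$. Given $y$, all selectors receive independent signs $x_v$, with mean $\rho ay_i$ for the pair $(i,a)$. Their evidence is $(1+x_v)/2$.
- **Probes.** Each edge $ii'$ of $H$ has $4Q$ variables $v$, making $M=2QDm$ in total. Each has a function $\chi_v(y)=\pm y_iy_{i'}$ with a fixed sign. Its evidence satisfies $\operatorname{logit}p_v(t)=\operatorname{logit}p_v(0)+2t\chi_v(y)$, where $p_v(0)\in(0,1)$ is fixed.
- All other variables have fixed evidence.

Note that $p(0)$ depends only on $x$. For a PC $A$ and $t\in\mathbb C$, set
$$W=\sum_{v\text{ probe}}\chi_v(y)\sigma_v,\qquad \tilde A(t)=(Ae^{tW})[p(0)],\qquad r_0=\frac{\sqrt k}{160\Lambda M}.$$
For real $t$ we have $A[p(t)]=\tilde A(t)/(e^{tW})[p(0)]$. The denominator is the same for all circuits and cancels in ratios.

**Lemma 2** (Zero-Free Disk). *Fix PCs of total size $s\le e^{m/k^4}$. With probability at least $1-e^{-k}$ over $(y,x)$, each of them satisfies*
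$$|\tilde A(t)-\tilde A(0)|\le\tilde A(0)/3\qquad\text{for all complex }|t|\le r_0.$$

*Remarks.* A radius of order $1/M$ holds for every nonnegative function. Small circuits gain the factor $\sqrt k/\Lambda$, because no block sees enough selectors to align its probes with the signs $\chi_v$.

**Lemma 3** (Hardness of Periodic Labels). *Let $\kappa\ge1$ be an integer and let $\theta>0$ satisfy $\kappa N_c\theta\le r_0/2$. Draw $(y,x)$ as above, possibly conditioned on an event of probability at least $1/2$. Independently draw $z$ uniformly from $[\kappa N_c]$. Put $p=p(z\theta)$ and $Y\equiv z\pmod{N_c}$. For $\gamma\in(0,1]$ and $d=\lceil\log_2(16/\gamma)\rceil$, the law of $(p,Y)$ is*
$$\big(e^{m/k^4},\ \gamma,\ d/\kappa+2e^{-k}\big)\text{-hard}.$$

### 4.2 Rules That Recover the Label

Fix couplings $J_1,J_2>0$ and an integer $q\ge1$. Define the odd function
$$G(t)=2\psi_{J_1}(t)+\psi_{J_1}(2J_1-t)-\psi_{J_1}(2J_1+t).$$
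By (2), $G'(0)=2\psi_{J_1}'(0)-2\psi_{J_1}'(2J_1)>0$. Choose $g,t_0>0$, depending only on $J_1$, with $G'\ge g$ on $[0,t_0]$. Set
$$Q=2q\kappa N_c,\qquad h_0=\frac12\ln\frac{4\kappa\sinh2J_2}{J_2},\qquad\theta=\frac{2h_0}{g|E(H)|}=\frac{8h_0Q}{gM}.$$
The *clock model* is the Ising model with the following vertices.

- Each **class** $j$ has field $-qJ_2$.
- For each $z'\in[\kappa N_c]$ and $o\in\{\pm1\}$ there are $q$ **comparators** of type $(z',o)$. Each has field $-o|E(H)|\,G((z'-o/2)\theta)$ and is joined to the class $j\equiv z'\pmod{N_c}$ with coupling $J_2$.
- Each pair $(i,a)$ is a **literal**, pinned to $ay_i$.
- There is one **probe** for each comparator, edge $ii'$ of $H$, and pair $a,a'\in\{\pm1\}$. It is joined with coupling $J_1$ to that comparator and to the literals $(i,a)$ and $(i',a')$. Its field is $t\chi_v$, where $\chi_v=-oaa'y_iy_{i'}$ and $o$ is the comparator's sign.

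The graph is bipartite, with classes and probes on one side. We will require
$$(\kappa N_c+1)\theta\le t_0,\qquad \sqrt k\ge2560\,\Lambda\kappa N_ch_0Q/g.\tag{3}$$
The second inequality is the condition $\kappa N_c\theta\le r_0/2$ of Lemma 3.

**Lemma 4** (Effectiveness of the Clock). *Assume (3), and let $t=z\theta$ with $z\in[\kappa N_c]$. For every $y$, we have $\mathbb E\sigma_j\ge\tanh(qJ_2/2)$ for the class $j\equiv z\pmod{N_c}$, and $\mathbb E\sigma_j\le-\tanh(qJ_2/2)$ for every other class.*

*Remarks.* For Thm. 3 the literals themselves serve as selectors. At bounded degree, holding a literal in place takes many selectors, and exact copies would reveal $y$ to every block. Noisy copies resolve this conflict. Their total field is of order $\ell\rho$, while their total information is at most $\ell\rho^2$.

**Conclusion.** At bounded degree, the weight $w_c(\Delta)$ separates constant-size reasoning from reasoning that can require size $2^{n^{\Omega(1)}}$. Above it, approximation, mixtures of circuits and recalibration can all fail to produce informative prediction sets.

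# Appendix

## A Discussions and Limitations

**Scope.** The lower bounds are worst-case and asymptotic, and the exponent in Thm. 2 is not optimized. They say nothing about the particular rule sets in COLEP's experiments. Our knowledge bases contain rules between concepts, as the homogeneous form permits. To make every rule join a class to a concept, one can declare the remaining condition variables to be additional classes that never occur as labels.

**Robustness of the exact reasoner.** In Thm. 2, write $\pi_j$ as a function of one coordinate:
$$\pi_j=\frac{p_vA_1+(1-p_v)A_0}{p_vZ_1+(1-p_v)Z_0},\qquad 0\le A_b\le Z_b,\quad e^{-\Delta w}\le Z_1/Z_0\le e^{\Delta w}.$$
Then $|\partial\pi_j/\partial p_v|\le Z_0Z_1/\min(Z_0,Z_1)^2\le e^{\Delta w}$. The correct singleton therefore persists over evidence intervals of half-width $\zeta e^{-\Delta w}/(2n)$. We do not prove a separation for intervals of constant width.

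**The margin.** Thm. 2 with $\gamma=0$ would imply a $2^{n^{\Omega(1)}}$ lower bound for decomposable circuits with negative weights. Indeed, such a circuit for $(2\mu_j-1)F$ is a difference $A-B$ of two PCs of comparable size, and $(A+1)[p]/(B+1)[p]\ge1$ exactly when $\pi_j(p)\ge1/2$. Our method does not give that bound.

## B Omitted Proofs in Section 3

### B.1 Proof of Theorem 1

We use Weitz's (2006) identity for two-spin systems. The marginal at $j$ equals the root marginal on the tree of self-avoiding walks from $j$. The tree inherits fields and couplings. A walk that closes a cycle ends in a leaf, pinned according to a fixed ordering of the edges at the revisited vertex.

Let $f_j$ be exact reasoning with only the rules whose two variables lie within distance $L$ of $j$. Enumeration computes $f_j$ with size depending only on $\Delta$ and $L$. By continuity, we may assume $p\in(0,1)^V$. The trees for $f_j$ and $\pi_j$ have the same edges down to depth $L$, and the same fields and pins at smaller depths.

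Let $J=w_c/4$, so that $\tanh J=1/(\Delta-1)$. Messages from depth $L$ differ between the trees by at most $2b_0$, where $b_0=J$. By (2), fields differing by at most $2h$ send messages differing by at most $2\psi_J(h)$ along any edge of coupling at most $J$. Hence messages from depth $L-i\ge1$ differ by at most $2b_i$, where
$$b_{i+1}=\psi_J((\Delta-1)b_i).$$
Since $\psi_J((\Delta-1)b)<b$ for every $b>0$, we have $b_i\to0$. The log-odds at the two roots differ by at most $4\Delta b_{L-1}$. Choose $L$ to make this at most $\varepsilon$. Odds within a factor $e^\varepsilon$ give probabilities within the same factor. ∎

### B.2 Proof of Theorem 2

Let $J=w/4$. We use the following published gadget.

**Fact** (Cai et al., 2016, Definitions 6–7 and Lemma 9). *Let $w>w_c(\Delta)$ be rational. There is $J_*\in(0,\infty)$ with the following property. For all $P\ge1$ and $\varepsilon\in(0,1)$, some bipartite graph with maximum degree at most $\Delta$ and $\mathrm{poly}(P/\varepsilon)$ vertices has $P$ ports, all on one side and of degree at most $\Delta-1$. Under the zero-field Ising model with coupling $J$, the law of the ports is pointwise within a factor $e^{\pm\varepsilon}$ of*
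$$\frac12\sum_{b=\pm1}\ \prod_{v\text{ port}}\frac{1+b\sigma_v\tanh J_*}{2}.\tag{4}$$

To obtain this form, apply their lemma with both edge parameters equal to $e^{-2J}<(\Delta-2)/\Delta$ and with activity $1$. Rationality of $w$ ensures that these parameters are efficiently approximable, as they assume. Flip the spins on one side and keep the terminals on the other. Their lemma gives an approximately balanced mixture of two i.i.d. laws, with fixed parameters $0<q^-<q^+<1$. Global flip symmetry, with one terminal and $\varepsilon\to0$, forces $q^-+q^+=1$. Set $\tanh J_*=2q^+-1$.

Expression (4) is the law of the leaves of a zero-field star with coupling $J_*$.

**Parameters.** Take $\kappa$ large, let $H$ be the complete graph on $[m]$, and set
$$q=1,\quad k=\kappa^5,\quad m=\kappa^{21},\quad\ell=m^6,\quad\Lambda=8\ln(4m),\quad\rho=\sqrt{\Lambda/\ell},$$
$$\tanh J_1=\tanh J_*\tanh J,\qquad\tanh J_2=\tanh^2J_*\tanh J.$$
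Here $\theta=O(m^{-2}\log\kappa)$ and $\Lambda\kappa N_ch_0Q=O(\kappa^2\log^2\kappa)$. Thus (3) holds for large $\kappa$.

**Step 1: stars.** Call the classes, comparators and literals of the clock model *hubs*. Remove their fields and pins. Give each hub the following ports, each joined to it with coupling $J_*$.

- Each clock edge at the hub is moved to its own zero-field port and given coupling $J$. Summing out a zero-field vertex of degree two multiplies the hyperbolic tangents of its couplings. The effective couplings are therefore $J_1$ and $J_2$.
- A class or comparator field $h$ is reproduced exactly by the messages of $\lceil|h|/\psi_{J_*}(1)\rceil$ ports with suitable fixed fields in $[-1,1]$. Here $|h|=O(m^2)$.
- Literal $(i,a)$ receives its $\ell$ selectors as ports, pinned to the signs $x_v$.
- Each class hub receives one further zero-field port. This port is the class variable of the knowledge base.

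Condition $(y,x)$ on the event that $ay_i\sum_vx_v\ge\ell\rho/2$ for every literal $(i,a)$, where the sum runs over its selectors. By Hoeffding's inequality, this event has probability at least $1-2me^{-\Lambda/8}=1/2$.

Now sum out all ports. Each literal has a field of magnitude at least $J_*m^3/2$ in the direction $ay_i$. Its $2QD$ neighboring probes contribute at most $2QDJ_1=O(m^2)$. So for large $\kappa$, whatever the other spins are, it differs from $ay_i$ with probability at most $e^{-m}$.

Thus all literals are correct with probability $1-o(1)$. Conditioned on this, the model is the clock model. The mean of a class port is $\tanh J_*$ times the mean of its hub. By Lemma 4, at $t=z\theta$ it has the correct sign and magnitude at least $\tanh J_*\tanh(J_2/2)-o(1)$, uniformly over the support.

**Step 2: gadgets.** Replace every star by a gadget with the same ports, zero fields on its other vertices, and $\varepsilon=m^{-2}$. There are at most $3m$ hubs. After summing out gadget interiors, the weight of each configuration of ports and probes changes by a common constant times a factor $e^{\pm3/m}$. Their probabilities therefore change by a factor $e^{\pm6/m}$.

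The resulting graph is bipartite and all its couplings equal $J$. Each port has at most one edge outside its gadget, and each probe has degree three. By (1), it is a knowledge base with degree at most $\Delta$ and all weights $w$. Part 1 holds with $\zeta=\frac14\tanh J_*\tanh(J_2/2)$.

**Step 3: hardness.** The evidence has the form in Section 4.1. Lemma 3 with $\gamma=2^{-\sqrt\kappa}$ shows that $\mathcal D$ is $(e^\kappa,2^{-\sqrt\kappa},2/\sqrt\kappa)$-hard for large $\kappa$. The number of variables is at most $\kappa^C$ for a constant $C$. Given $n$, take $\kappa=\lfloor n^{1/C}\rfloor$ and pad with isolated variables of evidence $1/2$. Part 2 follows with $c=1/(3C)$. ∎

### B.3 Proof of Theorem 3

Use the clock model with $J_1=J_2=w/4$. Take $\ell=\rho=1$, so that the literals are the selectors. Choose constants in the following order:

1. $q$ with $\tanh(qw/8)\ge1-2\eta$;
2. $\kappa$ with $\lceil\log_2(16/\eta)\rceil/\kappa\le\eta/2$;
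3. $k\ge6$ satisfying the second inequality of (3) and $2e^{-k}\le\eta/2$;
4. $D=16k^2$.

For all large $m$ there is a $D$-regular graph on $[m]$ with second eigenvalue at most $2\sqrt{D-1}+1$ (Friedman, 2008; Bordenave, 2020). This is at most $D/k$. The first inequality of (3) also holds for large $m$.

There are $N_c+Q+2m+M=\Theta(m)$ variables and $Q+3M$ rules. Lemma 4 gives part 1. Lemma 3 gives $(e^{m/k^4},\eta,\eta)$-hardness. Given $n$, take the largest $m$ for which the model has at most $n$ variables, and pad with isolated variables. ∎

### B.4 Proof of Corollary 1

Given $u$ and $\hat q$, the set $\hat C$ is the threshold set with $\tau_j=(1-\hat q_j)_+/(1-u)$. Given instead $(p,Y)$ and $\hat q$, the event $\tau_Y\le f_Y(p)<(1+\gamma)\tau_Y$ is empty or confines $1-u$ to a set $[a,(1+\gamma)a)\cap[0,1]$. This set has length at most $\gamma$. Hence $\mathbb E\,\mathrm{Cov}_\gamma(f,\tau)\ge1-\alpha-\gamma$. Averaging Definition 1 over $(u,\hat q)$ gives the claim. ∎

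## C Omitted Proofs in Section 4

### C.1 Proof of Lemma 1

Put $\lambda=|U|/k\ge1$. The *load* of a node or block is the number of variables of $U$ in its scope. We prove by induction on $i$ that a PC with at most $s$ nodes and load at most $(i+1)\lambda$ is a sum of at most $(s+1)^{i-1}$ terms. Each term has at most $i$ disjoint blocks of load at most $2\lambda$, all within the scope of the PC. The case $i=1$ is immediate.

Suppose the root has load above $2\lambda$. Descend through children of largest load to the first node $v$ of load at most $2\lambda$. Its load exceeds $\lambda$. Let $A_v$ be the function at $v$, and define two circuits:

- $A'$ is obtained by replacing $v$ with $0$.
- $B$ is obtained by deleting, at each sum node above $v$, the edges to children from which $v$ is not reachable, and then replacing $v$ with $1$.

At each product node above $v$, exactly one child reaches $v$, and any other child has scope disjoint from that of $v$. Induction up the circuit gives $A=A_vB+A'$, where the scope of $B$ is disjoint from that of $v$. Both $A'$ and $B$ are PCs with at most $s$ nodes, and $B$ has load at most $i\lambda$.

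Repeat on $A'$ until its load is at most $2\lambda$. Each step turns another node into a constant, so there are at most $s$ steps. Applying the induction hypothesis to each $B$ gives at most $s(s+1)^{i-2}+1\le(s+1)^{i-1}$ terms. Take $i=k$. ∎

### C.2 Proof of Lemma 2

Apply Lemma 1 with $U$ the set of $2\ell m$ selectors. Over all circuits, there are at most $(2s)^k\le e^{2m/k^3}$ terms.

Fix a term $T=\prod_bT_b$, and add any unused probes to its first block. Let $S_b$ and $E_b$ be the selectors and probes in block $b$, so that $|S_b|\le4\ell m/k$. Let $\nu_b$ be the law on block $b$ obtained by reweighting the product law $p(0)$ by $T_b$. If the normalizer is zero, take $\nu_b$ uniform. The law $\nu_b$ depends only on $x_{S_b}$. With $\nu=\bigotimes_b\nu_b$,
$$\tilde T(t)=T[p(0)]\ \mathbb E_\nu e^{tW}.\tag{5}$$
Draw $(y,x)$ and then $\sigma\sim\nu$. Write $W=\sum_bW_b$, where $W_b=\sum_{v\in E_b}\chi_v\sigma_v$.

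**Information in a block.** Let $\bar y_i=\mathbb E[y_i\mid x_{S_b}]$. These variables are independent across $i$. One selector has mutual information at most $\rho^2$ with $y_i$, since KL divergence is at most $\chi^2$ divergence. The selectors are independent given $y$, so their information is subadditive. Pinsker's inequality gives
$$\sum_i\mathbb E\,\bar y_i^2\le2\sum_iI(y_i;x_{S_b})\le2\rho^2|S_b|\le8\Lambda m/k.$$
By Hoeffding's inequality,
$$\sum_i\bar y_i^2\le9\Lambda m/k\tag{6}$$
except with probability $e^{-2m/k^2}\le e^{-12m/k^3}$.

**Conditional mean.** Condition on $x_{S_b}$ satisfying (6) and on the spins in block $b$. Those spins were drawn using only $x_{S_b}$. Hence the $y_i$ are conditionally independent with means $\bar y_i$. The eigenvalue bound, applied to the vector $(\bar y_i^2)_i$, gives
$$4Q\sum_{ii'\in E(H)}\bar y_i^2\bar y_{i'}^2\le2Q\Big[\frac Dm\Big(\sum_i\bar y_i^2\Big)^2+\frac Dk\sum_i\bar y_i^4\Big]\le\frac{M(81\Lambda^2+9\Lambda)}{k^2}\le\frac{100M\Lambda^2}{k^2}.$$
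By Cauchy–Schwarz, the conditional mean of $W_b$ has magnitude at most $10\Lambda\sqrt{M|E_b|}/k$. Since $\sum_b\sqrt{|E_b|}\le\sqrt{kM}$, these bounds sum to at most $10\Lambda M/\sqrt k$.

**Fluctuations.** Changing one $y_i$ changes $W_b$ by at most $8QD=4M/m$. By McDiarmid's inequality, $W_b$ deviates from its conditional mean by more than $10\Lambda M/k^{3/2}$ with probability at most $2e^{-12m/k^3}$. Since $20\Lambda M/\sqrt k=1/(8r_0)$ and $m\ge k^4$, a union bound over blocks gives
$$\mathbb P\big[|W|>1/(8r_0)\big]\le3ke^{-12m/k^3}\le e^{-8m/k^3}.$$

**All terms together.** By Markov's inequality,
$$\nu\big(|W|>1/(8r_0)\big)\le e^{-4m/k^3}\le e^{-4k}$$
except with probability $e^{-4m/k^3}$ over $(y,x)$. This holds for all terms simultaneously, except with probability $e^{-2m/k^3}\le e^{-k}$. On that event, let $|t|\le r_0$. We always have $|tW|\le r_0M\le k$, so
$$|\mathbb E_\nu e^{tW}-1|\le e^{1/8}-1+e^{-4k}(e^k+1)\le1/3.$$
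The coefficients $T[p(0)]$ in (5) are nonnegative. Summing over the terms of each circuit proves the lemma. ∎

### C.3 Proof of Lemma 3

Fix a reasoner of size at most $e^{m/k^4}$ and thresholds $\tau$. After conditioning, the conclusion of Lemma 2 fails with probability at most $2e^{-k}$. Fix $(y,x)$ for which it holds, and fix a class $j$.

**Polynomial approximation.** Each denominator $\tilde B_{jr}$ is either identically zero or zero-free on $|t|\le r_0$. Therefore $\phi(t)=f_j(p(t))$ extends analytically to this disk. Applying Lemma 2 to each ratio gives $|\phi(t)|\le2\phi(0)$ on the disk, and $\phi(t)\ge\phi(0)/2$ at its real points.

Let $P$ be the degree-$d$ Taylor polynomial of $\phi$ at $0$. It has real coefficients. For real $|t|\le r_0/2$, Cauchy's estimates give
$$|\phi(t)-P(t)|\le2^{1-d}\phi(0)\le(\gamma/4)\,\phi(t).$$
The set $I=\{t\in\mathbb R:P(t)\ge(1+\gamma/4)\tau_j\}$ is a union of at most $d$ intervals. Since $(1-\gamma/4)(1+\gamma)\ge1+\gamma/4$, for real $|t|\le r_0/2$ we have
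$$\phi(t)\ge(1+\gamma)\tau_j\ \Longrightarrow\ t\in I\ \Longrightarrow\ \phi(t)\ge\tau_j.$$

**Counting.** Let $n_j$ be the number of $z\in[\kappa N_c]$ with $z\equiv j\pmod{N_c}$ and $\phi(z\theta)\ge(1+\gamma)\tau_j$. An interval of integers containing $a$ members of one residue class contains at least $N_c(a-1)$ integers. Hence $\phi(z\theta)\ge\tau_j$ for at least $N_c(n_j-d)$ values of $z$.

Sum over $j$ and divide by $\kappa N_c$. Conditionally on $(y,x)$, this gives
$$\mathrm{Size}(f,\tau)\ge N_c\big(\mathrm{Cov}_\gamma(f,\tau)-d/\kappa\big).$$
The exceptional pairs $(y,x)$ contribute at most $2e^{-k}$ to the coverage. Averaging over $(y,x)$ completes the proof. ∎

### C.4 Proof of Lemma 4

Once the literals are pinned, the remaining graph is a forest rooted at the classes.

Fix a comparator of type $(z',o)$ and an edge $ii'$. As $(a,a')$ varies, the literal spins $(ay_i,a'y_{i'})$ run through $\{\pm1\}^2$. Including the contributions of the literals, the four probes have fields
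$$ot,\quad ot,\quad2J_1-ot,\quad-2J_1-ot.$$
Their messages sum to $G(ot)=oG(t)$, whatever $y$ is. After summing out all its probes, the comparator has field
$$o\,|E(H)|\,\big[G(z\theta)-G((z'-o/2)\theta)\big].$$
By (3), both arguments lie in $[0,t_0]$, and they differ by at least $\theta/2$. The field therefore has magnitude at least $|E(H)|g\theta/2=h_0$. It is positive exactly when $o(z-z')\ge0$.

Integrating (2) gives
$$J_2-\psi_{J_2}(h_0)\le e^{-2h_0}\sinh2J_2=\frac{J_2}{4\kappa}.$$
So each comparator sends $J_2$ times the sign of its field, up to an error of $J_2/(4\kappa)$. Without these errors, the $2q$ comparators with index $z'$ send a total of $2qJ_2$ if $z'=z$, and $0$ otherwise. A class has $2q\kappa$ comparators, so its total error is at most $qJ_2/2$.

Adding the class field $-qJ_2$, the effective field is at least $qJ_2/2$ for $j\equiv z\pmod{N_c}$, and at most $-qJ_2/2$ for every other class. The mean spin at a root is the hyperbolic tangent of its effective field. ∎
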